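# The 57th linear separator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PAC-MDL communication game, a linear separator is described by its index among the labelings of a sample that both players hold. We show that the indexing can be chosen so that the players need no common examples. A number of $O(d\log\frac1\epsilon)$ bits, decoded on a fresh unlabeled sample of size $\mathrm{poly}(d,1/\epsilon)$, recovers any separator in $\mathbb R^d$ to within error $\epsilon$. The scheme is deterministic and works for every distribution, with no assumption of margin or finite precision. If the number may have any fixed length, then $O(d^3/\epsilon^2)$ fresh examples suffice and $\Omega(d^2/\epsilon^2)$ are necessary.

> *What's in a name? That which we call a rose*
> *On any other sample smells as sweet.*
> –after W. Shakespeare

## 1 Introduction

By Sauer's lemma, linear separators in $\mathbb R^d$ label $m$ examples in only $O(m^d)$ ways. So if Alice and Bob hold the same unlabeled examples, Alice can tell Bob what her separator does on them by sending an index of $O(d\log m)$ bits. Blum and Langford [6] use this observation to present the VC bound as a statement about label compression.

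They also note a weakness of such an index. Alice may announce that she is using separator number 57, but number 57 on another data set may be an unrelated classifier. For this reason they state their PAC-MDL bound transductively, with Alice seeing the test examples before she speaks.

Can the separators be numbered so that this does not happen? We want a number chosen on one sample to denote nearly the same classifier on any other typical sample from the same distribution. We call such a numbering *portable*, and we prove the following.

1. Portable numberings exist with $O(d\log\frac1\epsilon)$ bits and polynomial sample size (Theorem 5). This many bits would be needed even if Bob knew the distribution.
2. With polynomially many bits, Bob's sample need only match the distribution to within $\epsilon/(5d)$, so $O(d^3/\epsilon^2)$ examples suffice (Theorem 2).
3. No fixed number of bits improves the order $\epsilon/d$, or brings the sample size below order $d^2/\epsilon^2$ (Theorem 8). By contrast, $\tilde O(d/\epsilon)$ examples suffice when they are shared.

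The method also gives a proper, agnostic, approximately replicable learner for linear separators with polynomial sample complexity (Theorem 11).

### 1.1 Viewing earlier results as ways of naming a classifier

Alice cannot simply round her weight vector. The data may lie at arbitrarily fine scales, and at many scales at once. Earlier work avoids this difficulty in one of three ways.

The first is to give the players something in common. If both know the distribution, they can index a fixed cover of the class, as in Benedek and Itai [3]. A common unlabeled sample serves the same purpose in [6], in the semi-replicable learners of Hopkins, Impagliazzo and Ye [13], and in the learned universal features of Hu et al. [14].

The second is to treat an example as the unit of communication [2, 17]. A single real-valued example, however, can carry any number of bits.

The third is to make independent samples produce the *identical* hypothesis, as in replicable learning [15]. On a finite grid this can be done by combining private learners for halfspaces (see [18] for recent bounds) with the reductions of Bun et al. [8]. The sample size must then grow with the grid, and on the real line the task is impossible even for thresholds [1, 8].

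For thresholds, approximate agreement is easy: Alice sends the fraction of the data lying below her threshold. The problem is to find a substitute for this quantile in $d$ dimensions. We know of no earlier one that works for all distributions.

### 1.2 Constructing a portable numbering

A distribution makes the separators into a pseudometric space, in which distance is the probability of disagreement. Each player can estimate all these distances from unlabeled data. Alice can therefore describe the space abstractly, without coordinates, and point to her separator in it. The danger is that the space has symmetries, so that Bob lines up her description with his own data in the wrong way.

Our main observation is that very little extra information removes this danger. Mark each weight vector with the position and sign of its last nonzero coordinate. Then any map that keeps the marks, and increases distances by at most $\eta$, moves every separator by at most $d\eta$. The errors add from one dimension to the next instead of multiplying, and this is why our bounds are polynomial.

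Section 3 proves this and derives a numbering with long numbers. Section 4 shortens the numbers and gives the lower bound. Section 5 draws the consequences for learning.

## 2 The setup

For $w\in\mathbb R^d$, let $h_w(x)=+1$ if $w\cdot x>0$ and $h_w(x)=-1$ otherwise. Affine separators are covered by adding a constant coordinate. For distributions $\mu,\nu$ on $\mathbb R^d$, write

$$\Delta_\mu(v,w)=\mathbf{Pr}_{x\sim\mu}\big(h_v(x)\ne h_w(x)\big),\qquad \|\mu-\nu\|=\sup_{v,w}|\Delta_\mu(v,w)-\Delta_\nu(v,w)|.$$

A *sample* is a finite sequence of points. We identify it with its empirical distribution when writing $\Delta_U$ or $\|U-\mu\|$.

**Definition 1** *(Portable numbering) A numbering of length $K$ assigns to every sample $U$ a list of separators $B(1,U),\dots,B(K,U)$. It has error $\epsilon$ and tolerance $\eta$ if, for every distribution $\mu$ and every $w$, there is a number $r=r(\mu,w)$ such that*

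$$\Delta_\mu\big(B(r,U),w\big)\le\epsilon\qquad\text{for every sample } U \text{ with } \|U-\mu\|\le\eta .$$

Alice sends $r$, and Bob decodes it on his own sample. The definition asks for success on every accurate sample, however it was produced. Alice does not need to know the true distribution, since she may take $\mu$ to be her own sample.

We use three standard facts.

**(F1) Uniform convergence** [21]. For a family of sets of VC dimension $O(d)$, a random sample of size $O((d+\ln\frac1\delta)/\eta^2)$ estimates all their probabilities to within $\eta$, with probability at least $1-\delta$. This applies to disagreement sets, giving $\|U-\mu\|\le\eta$. It also applies to the error sets of separators on labeled data. In particular, there is an integer $t(\eta)=O(d/\eta^2)$, which we take to be at least $2d$, such that every distribution is within $\eta$ of some sample of size $t(\eta)$.

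**(F2) Covering** [12]. For every $\mu$ and $0<\beta\le1$, the separators have a $\beta$-cover under $\Delta_\mu$ of size at most $e(d+1)(2e/\beta)^d\le(30/\beta)^d$.

**(F3) Sign patterns** (Warren's bound, in the form given in [10]). If $M\ge N$, then $M$ polynomials of degree at most $d$ in $N$ real variables take at most $(8edM/N)^N$ sign patterns in $\{-,0,+\}^M$.

## 3 Long Numbers

We first allow Alice polynomially many bits and ask for the best tolerance.

**Theorem 2** *(Long numbers) For all $d\ge1$ and $0<\epsilon\le\frac12$, there is a numbering with error $\epsilon$, tolerance $\epsilon/(5d)$, and*

$$\log K=O\!\left(\frac{d^5}{\epsilon^2}\log\frac d\epsilon\right).$$

By (F1), Bob then succeeds with probability $1-\delta$ using $O(d^2(d+\ln\frac1\delta)/\epsilon^2)$ random unlabeled examples. The proof takes the rest of this section.

### 3.1 Rigidity

The *level* of $w\neq0$ is the largest $i$ with $w_i\ne0$, and its *type* is the pair $(i,\operatorname{sign}w_i)$. The zero vector has level $0$ and a type of its own.

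**Lemma 3** *(Rigidity) Let $\nu$ be any distribution and let $\eta\ge0$. Let $g:\mathbb R^d\to\mathbb R^d$ be any map that preserves types and satisfies*

$$\Delta_\nu\big(g(v),g(w)\big)\le\Delta_\nu(v,w)+\eta\qquad\text{for all } v,w .$$

*Then $\Delta_\nu(w,g(w))\le d\eta$ for all $w$.*

The map need not be linear, continuous or injective. The test vector $v$ in the proof plays the part of a Scheffé set in density estimation [9].

*Proof.* We show by induction on $i$ that a vector of level $i$ moves by at most $i\eta$. For $i=0$ this holds because $g(0)=0$.

Let $w$ have level $i\ge1$, let $w'=g(w)$, and put

$$v=\frac{w}{|w_i|}-\frac{w'}{|w'_i|}.$$

Since $w$ and $w'$ have the same type, $v$ has level less than $i$.

If $w\cdot x>0\ge w'\cdot x$, then $v\cdot x>0$. If $w\cdot x\le0<w'\cdot x$, then $v\cdot x<0$. So wherever $h_w$ and $h_{w'}$ disagree, $h_v$ agrees with $h_w$. This gives the identity

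$$\Delta_\nu(v,w')=\Delta_\nu(v,w)+\Delta_\nu(w,w').$$

On the other hand, the triangle inequality, the induction hypothesis and the assumption on $g$ give

$$\Delta_\nu(v,w')\le\Delta_\nu\big(v,g(v)\big)+\Delta_\nu\big(g(v),g(w)\big)\le(i-1)\eta+\Delta_\nu(v,w)+\eta .$$

Comparing the two displays, $\Delta_\nu(w,w')\le i\eta$. □

### 3.2 Shapes and charts

For a sample $A=(a_1,\dots,a_t)$, define

$$\pi_A(w)=\big(\operatorname{type}(w),\,h_w(a_1),\dots,h_w(a_t)\big),\qquad \Pi(A)=\{\pi_A(w):w\in\mathbb R^d\}.$$

We call the finite set $\Pi(A)$ the *shape* of $A$. A *chart of size $t$* is a pair $(\Pi,p)$, where $\Pi$ is the shape of some sample of size $t$ and $p\in\Pi$.

For $q,q'\in\Pi$, let $\operatorname{ham}(q,q')$ be the fraction of the $t$ labels on which they differ. Thus $\operatorname{ham}(\pi_A(v),\pi_A(w))=\Delta_A(v,w)$.

Charts can be counted as Goodman and Pollack [11] count order types. Append the standard basis vectors to $A$. The shape is determined by the sign vectors that linear functions induce on these $t+d$ vectors. Those sign vectors are in turn determined by the signs of the $d\times d$ determinants formed from the vectors [4, Chapter 3].

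For $t\ge2d$ there are at most $(2t)^d$ such determinants. Each has degree at most $d$ in the $td$ coordinates of $A$. By (F3), there are at most $(8e(2t)^d)^{td}$ shapes. Each shape has at most $(2d+1)2^t$ elements, so

$$\log(\text{number of charts of size } t)=O(d^2t\log t).\tag{1}$$

A *placement* of a shape $\Pi$ is a map $f:\Pi\to\mathbb R^d$ such that $f(q)$ has the type recorded in $q$. Its *stretch* on a sample $U$ is

$$s_U(f)=\max_{q,q'\in\Pi}\Big[\Delta_U\big(f(q),f(q')\big)-\operatorname{ham}(q,q')\Big]\ \ge0 .$$

Since $U$ is finite, the stretch takes only finitely many values. For the same reason, the minima and maxima over placements and separators below are attained.

**Corollary 4** *For all samples $A,U$ and all $w$:*

1. *Some placement $f$ of $\Pi(A)$ has $f(\pi_A(w))=w$ and $s_U(f)\le\|A-U\|$.*
2. *Every placement $f$ of $\Pi(A)$ has $\Delta_U\big(f(\pi_A(w)),w\big)\le d\,\big(s_U(f)+\|A-U\|\big)$.*

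*Proof.* For the first part, send each $q$ to one of its preimages under $\pi_A$, choosing $w$ for $\pi_A(w)$.

For the second, the map $g=f\circ\pi_A$ preserves types, and for all $u,v$,

$$\Delta_U(g(u),g(v))\le\Delta_A(u,v)+s_U(f)\le\Delta_U(u,v)+\|A-U\|+s_U(f).$$

Apply Lemma 3. □

*Proof of Theorem 2.* Let $\eta=\epsilon/(5d)$. The numbers index the charts of size $t(\eta)$, so (1) gives the bound on $K$. Given the chart $(\Pi,p)$, Bob finds a placement $f$ of $\Pi$ with least stretch on $U$, and outputs $f(p)$.

Given $\mu$ and $w$, Alice picks a sample $A$ of size $t(\eta)$ with $\|A-\mu\|\le\eta$, and sends $(\Pi(A),\pi_A(w))$. By the two parts of Corollary 4,

$$\Delta_\mu(f(p),w)\le2d\,\|A-U\|+\|U-\mu\|.\tag{2}$$

If $\|U-\mu\|\le\eta$, this is at most $(4d+1)\eta\le\epsilon$. □

## 4 Short Numbers

Almost all of a chart is spent on describing the distribution, which Bob can already see approximately. Our main result removes that cost.

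**Theorem 5** *(Short numbers) For all $d\ge1$ and $0<\epsilon\le\frac12$, there is a numbering with error $\epsilon$, tolerance $(\epsilon/d)^{O(1)}$, and*

$$\log K=O\!\left(d\log\frac1\epsilon\right).$$

Up to a constant factor, then, portability costs no bits. For the uniform distribution on the sphere, $\Delta_\mu$ is the angle divided by $\pi$, so any $\epsilon$-cover has at least $(c/\epsilon)^{d-1}$ members for an absolute constant $c>0$.

The proof has three steps. We treat the charts as landmarks whose distance to any separator can be measured stably. We then put stable weights on the landmarks, with small total weight but constant weight near each separator. Finally, we use the weights to hash.

### 4.1 Landmarks

Fix $0<\alpha<1$, and let $\mathcal C$ be the set of all charts of size $t(\alpha/d)$. By (1), $\ln|\mathcal C|\le\mathrm{poly}(d/\alpha)$. For $c=(\Pi,p)\in\mathcal C$ and any sample $U$, define

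$$\Phi_U(c,u)=\min_f\Big[\Delta_U(f(p),u)+d\,s_U(f)\Big],\qquad L_U(c,w)=\max_u\big|\Phi_U(c,u)-\Delta_U(w,u)\big|,$$

where $f$ ranges over the placements of $\Pi$. One can read $\Phi_U(c,\cdot)$ as the distances that $c$ claims to have from all separators. Then $L_U(c,w)$ measures how far these claims are from being true of $w$.

**Lemma 6** *(Landmarks) For all samples $U,U'$, separators $w,w'$ and charts $c\in\mathcal C$:*

(a) $\min_{c'\in\mathcal C}L_U(c',w)\le\alpha$.

(b) $|L_U(c,w)-L_U(c,w')|\le\Delta_U(w,w')\le L_U(c,w)+L_U(c,w')$.

(c) $|L_U(c,w)-L_{U'}(c,w)|\le(d+2)\|U-U'\|$.

(d) *$L_U(c,w)$ depends on $U$ and $w$ only through the chart $(\Pi(U),\pi_U(w))$.*

*Proof.* (a) Choose $A$ of size $t(\alpha/d)$ with $\|A-U\|\le\alpha/d$, and let $c'=(\Pi(A),\pi_A(w))$. The first part of Corollary 4 gives $\Phi_U(c',u)\le\Delta_U(w,u)+\alpha$. The second part and the triangle inequality give, for every placement $f$,

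$$\Delta_U(w,u)\le\Delta_U\big(f(\pi_A(w)),u\big)+d\,s_U(f)+\alpha .$$

Hence $\Phi_U(c',u)\ge\Delta_U(w,u)-\alpha$ as well.

(b) We have $\max_u|\Delta_U(w,u)-\Delta_U(w',u)|=\Delta_U(w,w')$. Both claims are therefore triangle inequalities for the supremum norm.

(c) Replacing $U$ by $U'$ changes every distance and every stretch by at most $\|U-U'\|$.

(d) The definitions involve only types and $\Delta_U$-distances. So $w$, $u$ and the values of $f$ may all be replaced by their images in $\Pi(U)$. □

### 4.2 Weights

The next construction alternates the exponential reweighting of rate-distortion theory [5] with Shtarkov's pointwise maximum [20].

**Lemma 7** *(Stable weights) Let $\alpha\le\frac1{25}$. There are weights $Q_U:\mathcal C\to(0,1]$, depending only on the shape of $U$, and a number $\Lambda\le\mathrm{poly}(d/\alpha)$, such that for all $U,U',w$:*

(a) $\sum_cQ_U(c)\le(15/\alpha)^{2d}$.

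(b) $\sum_{c\,:\,L_U(c,w)\le6\alpha}Q_U(c)\ge\frac12$.

(c) $\max_c|\ln Q_U(c)-\ln Q_{U'}(c)|\le\Lambda\|U-U'\|$.

*Proof.* Let $J\ge0$ be the least integer with $2^J/\alpha\ge\ln|\mathcal C|$. For $0\le j\le J$, put $\kappa_j=2^{J-j}/\alpha$ and $\lambda_j=d\kappa_j^2$. Starting from $Q^0\equiv1$, define

$$G^j_w(c)=\frac{Q^j(c)\,e^{-\lambda_jL_U(c,w)}}{Z^j_w},\qquad Q^{j+1}(c)=\max_wG^j_w(c),$$

where $Z^j_w$ makes $G^j_w$ a probability distribution on $\mathcal C$. Set $Q_U=Q^{J+1}$. By Lemma 6(d), this depends only on $\Pi(U)$.

(a) If $\Delta_U(w,w')\le\kappa_j^{-2}$, then $G^j_w\le e^{2d}G^j_{w'}$ by Lemma 6(b). Summing over a $\kappa_j^{-2}$-cover from (F2),

$$\sum_cQ^{j+1}(c)\le e^{2d}(30\kappa_j^2)^d\le(15\kappa_j)^{2d}.$$

The case $j=J$ is (a). Since $2\ln(15\kappa)\le\kappa/2$ for $\kappa\ge25$, we also obtain

$$\ln\sum_cQ^j(c)\le d\kappa_j\qquad(0\le j\le J),\tag{3}$$

where the case $j=0$ follows from the choice of $J$.

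(b) Let $G^{-1}_w$ be a point mass on a chart given by Lemma 6(a). Let $\ell_j$ be the mean of $L_U(c,w)$ under $G^j_w$, so that $\ell_{-1}\le\alpha$.

For $0\le j\le J$ we have $Q^j\ge G^{j-1}_w$ pointwise. Jensen's inequality therefore gives $Z^j_w\ge e^{-\lambda_j\ell_{j-1}}$. Using Jensen's inequality again, together with (3),

$$\lambda_j\ell_j=-\ln Z^j_w+\sum_cG^j_w(c)\ln\frac{Q^j(c)}{G^j_w(c)}\le\lambda_j\ell_{j-1}+d\kappa_j .$$

So $\ell_j\le\ell_{j-1}+1/\kappa_j$, and summing gives $\ell_J\le3\alpha$. By Markov's inequality, $G^J_w$ gives mass at least $\frac12$ to the charts with $L_U(c,w)\le6\alpha$. Since $Q_U\ge G^J_w$, this proves (b).

(c) Let $\theta_j$ be the largest change in $\ln Q^j(c)$ when $U$ is replaced by $U'$. Then $\theta_0=0$. Applying Lemma 6(c) to the numerator and denominator of $G^j_w$ gives

$$\theta_{j+1}\le2\theta_j+2\lambda_0(d+2)\|U-U'\|.$$

Thus (c) holds with $\Lambda=2^{J+2}(d+2)\lambda_0$. This is polynomial in $d/\alpha$, because $2^J\le\kappa_0\le\max\{1/\alpha,\,2\ln|\mathcal C|\}$. □

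### 4.3 The numbering

Hashing against approximately shared weights is the idea of Juba, Kalai, Khanna and Sudan [16]. We remove the randomness by Newman's argument [19]. That argument needs the number of possible inputs to be finite and not too large, and here the charts make it so.

*Proof of Theorem 5.* Put

$$\alpha=\frac\epsilon{13},\qquad \eta=\min\Big\{\frac1{4\Lambda},\frac{\alpha}{4d+9}\Big\},\qquad T=\big\lceil64(15/\alpha)^{2d}\big\rceil .$$

A *key* assigns to each $c\in\mathcal C$ a height $z_c\in[0,1]$ and a tag in $\{1,\dots,T\}$. Let $A$ be a sample of size $t(\eta)$. We say that a key *suits* $(A,w)$ if there is a chart $c\in\mathcal C$ such that:

1. $L_A(c,w)\le6\alpha$ and $z_c\le4Q_A(c)$.
2. No other chart $c'$ with $z_{c'}\le16Q_A(c')$ has the same tag as $c$.

Draw all heights and tags independently and uniformly. By Lemma 7(b), the probability that no chart meets the first condition is at most $e^{-2}$. If some chart meets it, take the first one in a fixed order. The tags are independent of this choice. So the probability that a chart is chosen and fails the second condition is at most $16\sum_{c'}Q_A(c')/T\le\frac14$. A random key therefore suits $(A,w)$ with probability at least $\frac12$.

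Whether a key suits $(A,w)$ depends only on the chart $(\Pi(A),\pi_A(w))$. Let $F$ be the number of charts of size $t(\eta)$, and let $R=\lfloor\log_2F\rfloor+1$. Since $F2^{-R}<1$, the union bound gives $R$ keys such that every pair $(A,w)$ is suited by one of them. Fix these keys once and for all.

A number consists of the index of a key and a tag. By (1), $R\le\mathrm{poly}(d/\epsilon)$, so $\log K=\log(RT)=O(d\log\frac1\epsilon)$.

To decode, Bob uses the indicated key to look for a chart $c$ with the given tag and with $z_c\le8Q_U(c)$. If there is exactly one, he outputs a separator $w'$ minimizing $L_U(c,\cdot)$. Otherwise he outputs $0$.

Given $\mu$ and $w$, Alice picks $A$ of size $t(\eta)$ with $\|A-\mu\|\le\eta$. She sends the index of a key that suits $(A,w)$, and the tag of the corresponding chart $c$.

Suppose $\|U-\mu\|\le\eta$. Then $\|U-A\|\le2\eta$, so $\frac12Q_A\le Q_U\le2Q_A$ by Lemma 7(c). The first condition shows that $c$ passes Bob's test, and the second shows that no other chart does. By Lemma 6(b) and (c),

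$$\Delta_\mu(w',w)\le\Delta_U(w',w)+\eta\le2L_U(c,w)+\eta\le12\alpha+4(d+2)\eta+\eta\le\epsilon .\qquad\square$$

### 4.4 Lower bound

We now show that the tolerance in Theorem 2 has the best possible order, and that its sample size is within a factor $O(d)$ of the best possible.

For the sample size we allow much more general languages. Bob may output any classifier, and he may use private coins. The players may share a random string $\rho$, and Alice may choose her message knowing $\mu$, $w$ and $\rho$.

**Theorem 8** *(Lower bound) Let $d\ge2$, and let $K$ be any finite number.*

(a) *For every $n\ge1$ and every such language $B_\rho$ with $K$ messages, there are $\mu$ and $w$ with*

$$\mathbf E_\rho\min_r\ \mathbf{Pr}_{U\sim\mu^n,\,x\sim\mu}\big(B_\rho(r,U)(x)\ne h_w(x)\big)\ \ge\ \frac1{100}\min\Big\{1,\frac{d-1}{\lceil\sqrt n\,\rceil}\Big\}.$$

(b) *Every numbering of length $K$ with error $\epsilon<\frac1{16}$ and tolerance $0<\eta\le1$ has $\eta\le48\epsilon/(d-1)$.*

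The reason is that on a suitable curve Bob can use only the order of his examples. He then misjudges positions along the curve by about $1/\sqrt n$, and he pays for this at each of $d-1$ sign changes.

Ramsey's theorem is used in a similar way for private learning in [1]. To handle the shared string we need a version for vectors.

**Lemma 9** *Let $b$ map the $s$-element sets of positive integers into the unit ball of a real Hilbert space. For all $N\ge s$ and $\gamma>0$, there are finite sets $I_1<\dots<I_N$ of positive integers with the following property. The averages of $b$ over $I_{j_1}\times\dots\times I_{j_s}$, for $j_1<\dots<j_s$, are all within $\gamma$ of one another.*

*Proof.* Fix an integer $M$. Color each set $E=\{a_1<\dots<a_{s+1}\}$ by the $s$ inner products $\langle b(E\setminus a_i),b(E\setminus a_{i+1})\rangle$, each rounded down to a multiple of $1/M$. Ramsey's theorem gives an infinite set on which the color is constant. Let $I_1,\dots,I_N$ be consecutive blocks of $M$ of its elements.

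Consider two increasing tuples of blocks that differ in just one position, where they have blocks $I$ and $I'$. Fix one element from each of the other blocks. Let $b_a$ be the value of $b$ when the remaining element is $a\in I\cup I'$.

For $a\ne a'$, the products $\langle b_a,b_{a'}\rangle$ all lie in one interval $[c,c+1/M]$ with $c\ge-1$. Their mean over $I\times I'$ is at least $c$. Their means over $I\times I$ and $I'\times I'$, with diagonal terms included, are at most $c+3/M$. Therefore

$$\Big\|\frac1M\sum_{a\in I}b_a-\frac1M\sum_{a\in I'}b_a\Big\|^2\le\frac6M .$$

Averaging over the fixed elements preserves this bound.

Any increasing tuple can be turned into $(1,\dots,s)$ by at most $s$ such changes. So all the averages are within $2s\sqrt{6/M}$ of one another. Take $M$ large. □

*Proof of Theorem 8.* Both parts use the same pair of instances. Fix a sample size $n$, an integer $q\ge d-1$, and $\zeta>0$. Let $\ell$ be a large integer and let $H=2q\ell$. Define a distribution on the integers by

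$$p_j=\frac{\max\{0,H-|j|\}^2}{Z},\qquad Z=\frac{2H^3+H}3\in\Big[\frac23H^3,\,H^3\Big].$$

Let $y:\mathbb Z\to\{\pm1\}$ satisfy $y(j)\ne y(j-1)$ exactly when $j\in\{0,\ell,\dots,(d-2)\ell\}$.

Identify each positive integer $a$ with the point $(1,a,\dots,a^{d-1})$. Linear separators realize every labeling of these points with at most $d-1$ sign changes.

Let $s=n+1$. For an $s$-element set $E$, we define a function $b(E)$ of $(\rho,r,\tau)$, where $\tau$ is a permutation of $s$ objects. Sort $E$ and rearrange it by $\tau$ into $(x,x_1,\dots,x_n)$. The value of the function is the expected label that $B_\rho(r,(x_1,\dots,x_n))$ gives to $x$.

With $r$ and $\tau$ uniform, $b(E)$ lies in the unit ball of $L^2$. Apply Lemma 9 to get blocks $I_j$ for $-H\le j\le H+\ell$. For $i\in\{0,1\}$, define the instance $(\mu_i,w^{(i)})$ as follows: draw $j\sim p$, draw a uniform point of $I_{j+i\ell}$, and label it $y(j)$. Let $e_i(\rho,r)$ be Bob's probability of error on this instance.

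*Each message has almost the same error on both instances.* Couple the instances by using the same $s$ draws from $p$. Two draws coincide with probability at most $s^2\max_jp_j\le3s^2/(2H)$.

If the draws are distinct, the two instances have the same ordering $\tau$ and the same test label. Bob's expected predictions are then the $(\rho,r,\tau)$ values of two block averages of $b$. For fixed $r$ and $\tau$, these differ in mean absolute value over $\rho$ by at most $\gamma\sqrt{K\,s!}$. Choosing $\ell$ large and then $\gamma$ small, we get

$$\mathbf E_\rho\max_r|e_0(\rho,r)-e_1(\rho,r)|\le\frac{3s^2}{2H}+K\gamma\sqrt{K\,s!}\le\zeta.\tag{4}$$

*The targets conflict.* They disagree on $I_j$ for $0\le j<(d-1)\ell$. For these $j$, both $|j|$ and $|j-\ell|$ are at most $H/2$, so $p_j$ and $p_{j-\ell}$ are at least $1/(4H)$. Hence every classifier $h$ satisfies

$$\mathbf{Pr}_{\mu_0}(h\ne h_{w^{(0)}})+\mathbf{Pr}_{\mu_1}(h\ne h_{w^{(1)}})\ge\frac{(d-1)\ell}{4H}=\frac{d-1}{8q}.\tag{5}$$

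*The distributions are close.* Shifting the unit vector $(\sqrt{p_j})_j$ by one place moves it a distance $\sqrt{2H/Z}\le\sqrt3/H$. So

$$\big\|\sqrt{\mu_0}-\sqrt{\mu_1}\big\|_2\le\frac{\sqrt3\,\ell}H=\frac{\sqrt3}{2q}.\tag{6}$$

For (a), take $q=\max\{d-1,\lceil\sqrt n\,\rceil\}$. By (6), the Hellinger affinity of $\mu_0^n$ and $\mu_1^n$ is at least $(1-\frac3{8q^2})^n\ge\frac58$. By the Cauchy–Schwarz inequality,

$$\sum_U\min\{\mu_0^n(U),\mu_1^n(U)\}\ge\frac12\Big(\frac58\Big)^2>\frac16 .$$

Together with (5), this gives $e_0+e_1\ge(d-1)/(48q)$ for every $\rho$ and $r$. By (4), $\mathbf E_\rho\min_re_0\ge(d-1)/(96q)-\zeta/2$. Taking $\zeta$ small proves (a).

For (b), take $q=\max\{d-1,\lceil2/\eta\rceil\}$. Using (F1), choose $n$ so that a sample of size $n$ from any distribution is within $\eta/2$ of it with probability at least $1-\zeta$. Let $r=r(\mu_0,w^{(0)})$. Then $e_0(r)\le\epsilon+\zeta$, and so $e_1(r)\le\epsilon+2\zeta$ by (4).

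The total variation distance between $\mu_0$ and $\mu_1$ is at most the left side of (6), so $\|\mu_0-\mu_1\|\le\eta/2$. A sample $U\sim\mu_1^n$ is therefore within $\eta$ of $\mu_0$ with probability at least $1-\zeta$. In that case $\Delta_{\mu_0}(B(r,U),w^{(0)})\le\epsilon$.

Apply (5) to $B(r,U)$ and average over $U\sim\mu_1^n$. This gives $(d-1)/(8q)\le2\epsilon+3\zeta$. Since $\zeta$ is arbitrary, $q\ge(d-1)/(16\epsilon)>d-1$. Hence $q=\lceil2/\eta\rceil\le3/\eta$, and (b) follows. □

## 5 Comparison to known guarantees

Now let $D$ be any distribution on labeled examples, with marginal $\mu$. Write $e(w)$ for the true error of $h_w$, and $\hat e(w,S)$ for its error on a labeled sample $S$. In $\Delta_S$, $L_S$, $\|S-\mu\|$ and $r(S,w)$, the labels are ignored.

### 5.1 The VC language

In [6], the VC language uses $O(d\log(m+n))$ bits for $m$ training and $n$ test examples. Its guarantee concerns test examples that Alice has seen. Theorem 5 gives a guarantee for data that she never sees.

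**Corollary 10** *(Inductive bound for a number) Use the numbering of Theorem 5. Let $S\sim D^m$ and $U\sim\mu^n$, where $m,n\ge\mathrm{poly}(d/\epsilon)\ln\frac2\delta$. With probability at least $1-\delta$,*

$$\forall w:\quad e\big(B(r(S,w),U)\big)\le\hat e(w,S)+3\epsilon .$$

So Alice may train by any method, publish $O(d\log\frac1\epsilon)$ bits, and leave the reader to supply unlabeled data.

*Proof.* By (F1), with probability at least $1-\delta$ both samples are within $\eta/2$ of $\mu$, and $e(w)\le\hat e(w,S)+\epsilon$ for all $w$. Then $\|U-S\|\le\eta$, so the decoded separator is within $\epsilon$ of $w$ under $\Delta_S$. It is therefore within $\epsilon+\eta/2\le2\epsilon$ of $w$ under $\Delta_\mu$. □

The price is paid in unlabeled data. With a shared sample of size $O(\frac d\epsilon\log\frac1\epsilon)$, any separator that matches Alice's labels is likely to be $\epsilon$-close to hers [7]. Without one, expected error $\epsilon<\frac1{100}$ requires $\Omega(d^2/\epsilon^2)$ examples by Theorem 8. It is achieved with $O(d^3/\epsilon^2)$ examples, by taking expectations in (2).

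### 5.2 Approximate replicability

Hopkins, Impagliazzo and Ye [13] call a learner approximately replicable if two runs, with independent samples and a common random string, usually output classifiers that agree on most of the distribution. For VC classes they give an improper agnostic learner and a proper realizable learner. Their proper agnostic learner is for thresholds. Zhang [22] obtains a proper agnostic learner, with a related pointwise guarantee, for classes of VC dimension one on countable domains.

The landmarks give a proper agnostic learner for linear separators in every dimension.

**Theorem 11** *(Proper approximate replicability) Let $0<\epsilon,\delta<1$. There is a learner that uses $\mathrm{poly}(d,1/\epsilon,1/\delta)$ examples and outputs a linear separator, with the following property. For every $D$, the outputs $w,w'$ of two runs with independent samples and a common random string satisfy, with probability at least $1-\delta$,*

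$$\Delta_\mu(w,w')\le\epsilon\qquad\text{and}\qquad e(w),\,e(w')\le\inf_ve(v)+\epsilon .$$

The two runs agree even when many distant separators are equally good. We select from the finite set $\mathcal C$ by correlated sampling from an exponential distribution, as is standard in replicable learning [8].

*Proof.* Use Lemma 6 with $\alpha=\epsilon/5$, and put

$$\lambda=\frac1\alpha\ln\frac{8|\mathcal C|}\delta,\qquad \xi=\frac{\delta}{8(d+3)\lambda},\qquad V_S(c)=\min_v\big[\hat e(v,S)+L_S(c,v)\big].$$

The common string supplies independent exponential variables $E_c$ of mean $1$. The learner picks the chart $c$ minimizing $E_c\,e^{\lambda V_S(c)}$, and outputs a separator attaining $V_S(c)$.

By (F1), a polynomial sample size ensures the following with probability at least $1-\delta/4$: both samples $S,S'$ are within $\xi$ of $\mu$, and both estimate every $e(v)$ to within $\xi$. Fix such samples. Then $|V_S-V_{S'}|\le2(d+3)\xi$ by Lemma 6(c).

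Let $\omega_c=e^{-\lambda V_S(c)}$. For $a\ge1$, the probability that $c$ beats every other chart by a factor of more than $a$ is

$$\frac{\omega_c}{\omega_c+a\sum_{c'\ne c}\omega_{c'}}\ \ge\ \frac{\omega_c}{a\sum_{c'}\omega_{c'}}.$$

Take $a=e^{4\lambda(d+3)\xi}=e^{\delta/2}$. A chart that wins by this factor on $S$ also wins on $S'$. Summing over $c$, the two runs pick the same chart with probability at least $1/a\ge1-\delta/2$.

The case $a=1$ shows that a run picks $c$ with probability proportional to $\omega_c$. So its chart has $V_S(c)\le\min V_S+\alpha$, except with probability at most $|\mathcal C|e^{-\lambda\alpha}=\delta/8$. The same holds for $S'$.

Suppose that all these events occur. By Lemma 6(a),

$$\hat e(w,S)+L_S(c,w)\le\min_v\hat e(v,S)+2\alpha .$$

Thus $e(w)\le\inf_ve(v)+2\alpha+2\xi$ and $L_S(c,w)\le2\alpha$, and likewise for $w'$ and $S'$. By Lemma 6(b) and (c),

$$\Delta_\mu(w,w')\le L_S(c,w)+L_S(c,w')+\xi\le4\alpha+(2d+5)\xi\le\epsilon .\qquad\square$$

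## 6 Discussion

The results can be summarized in three points.

1. **Portability.** For linear separators, the index in the PAC-MDL game can be given a meaning that survives a change of sample, with the optimal order of bits.
2. **Cost.** The best possible tolerance is $\Theta(\epsilon/d)$. Giving up the shared sample raises the number of examples from about $d/\epsilon$ to between $d^2/\epsilon^2$ and $d^3/\epsilon^2$.
3. **Scope.** Since the distribution is arbitrary, the results apply after any feature map into $\mathbb R^d$, and so to polynomial threshold functions. They also apply to any fixed Boolean combination of $k$ separators, by numbering each one with error $\epsilon/k$.

Several things are not established. Only the numbers that Alice selects are guaranteed to be stable, and other entries of the list may change from sample to sample. The encoders and decoders use exhaustive search, so we make no claim of computational efficiency. Theorem 5 has the optimal number of bits and Theorem 2 has the optimal tolerance, but we do not know whether one numbering can have both. Finally, a factor of $d$ separates the upper and lower bounds for random samples.
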